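# Square-root Regret for Reinforcement Learning with Costly Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many sequential decision making tasks, the agent must pay to sense state, and acts open-loop in between. A learner then faces exponentially many action sequences. Existing methods either incur regret exponential in the horizon $H$, or explore with full sensing and incur regret of order $K^{2/3}$ over $K$ episodes. We show that both penalties can be avoided, provided accumulated rewards are reported at sensing steps and at the end of each episode. For MDPs with $S$ states, $A$ actions, and sensing cost $c\le1$, we obtain regret of order $\sqrt K$ with a polynomial coefficient. Our main observation is that a coarse model, built from a vanishing fraction of the episodes, makes the value of every action sequence linear in the unknown parameters, up to a second-order error. We also prove a lower bound. When $0<c\le1$, $c^2S^2A\le H$, and $K$ exceeds a polynomial threshold, our bounds match: the minimax regret is $\tilde\Theta(H^2S\sqrt{AK})$. This is $\sqrt{HS}$ times the minimax regret under free sensing.

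## 1 Introduction

The theory of reinforcement learning (RL) usually assumes that the agent is shown the state of a Markov Decision Problem (MDP) at every step. Yet sensing often has a price. A physician, for example, may prescribe several days of treatment before ordering the next test. Hansen *et al.* [5] model such tasks by charging a fixed cost for each observation. An optimal agent then decides both what to do and when to sense.

There are two familiar ways to learn in this model. One is to treat each open-loop action sequence as a separate action. Regret then grows as $\sqrt K$, but with a coefficient exponential in the horizon. The other is to sense at every step until an accurate model has been learned [14]. The coefficient is now polynomial, but accuracy $\epsilon$ takes about $1/\epsilon^2$ expensive episodes, which leads to regret of order $K^{2/3}$. To our knowledge, it has remained open whether one can have both the better rate and a polynomial coefficient. In a neighbouring class of partially observable tasks, one provably cannot [2].

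We show that with costly sensing one can. About $1/\epsilon$ fully sensed episodes give a model with error $\sqrt\epsilon$. This model is too coarse to plan with. However, it tells us how the value of each action sequence *depends* on the unknown parameters, up to an error of order $\epsilon$. What remains is a linear regression of polynomial dimension, for which ordinary play supplies the data.

We survey related work in Section 2 and define the problem in Section 3. In Section 4 we construct the coarse model and bound the error of linearising around it. In Section 5 we take up control, first with a simple $\sqrt K$ bound, and then with our main bound, whose leading term is
$$\tilde O\Big(H^2S\sqrt{AK}\,\big(1+(c^2S^2A/H)^{1/4}\big)\Big).$$
In Section 6 we show that regret $\tilde\Omega(H^2S\sqrt{AK})$ is eventually unavoidable, however small the positive cost. We conclude in Section 7.

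## 2 Literature Survey

Mixed open-loop and closed-loop control was studied by Hansen *et al.* [5], from whom we take the reduction to an MDP over sensed states. Our convention that the reward accumulated between sensing steps is reported follows Kalyanakrishnan *et al.* [7]. Some free feedback is essential: if rewards are also hidden unless paid for, even bandit problems have regret of order $K^{2/3}$ [16].

The closest learning guarantee is that of Nam *et al.* [14], who call the model an *action-contingent noiselessly observable MDP*. They obtain polynomial sample complexity by observing first and planning afterwards. Krale *et al.* [9] develop a practical heuristic for the same model. Ryabchenko and Mou [15] prove $\sqrt K$ regret with action-triggered observations, given an accurate estimate of a feature map for action sequences. Our bounds include the cost of acquiring such information.

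Other $\sqrt K$ guarantees rely on information about the state arriving for free. It may come from observations that are missing only at random [3], from revealing emissions [13], or from disclosure of the hidden states after every episode [12]. When special actions are needed to reveal the state, and do so only weakly, Chen *et al.* [2] rule out regret better than $K^{2/3}$ with a polynomial coefficient. With free sensing, the minimax regret for large $K$ is $\tilde\Theta(\sqrt{H^3SAK})$ [1, 4].

Our method draws on several known ideas. Correcting a pilot estimate by one linear step goes back to Le Cam [11], and Jun *et al.* [6] use a related two-stage scheme for low-rank bandits. We use elimination with optimal design, as in misspecified linear bandits [10] and linear MDPs [17], along with variance-weighted regression [19]. Redirecting poorly known transitions to an artificial terminal state is also a standard device (see, for example, Zhang *et al.* [18]).

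## 3 Problem Definition

We first recall episodic MDPs, and then add the sensing cost.

### 3.1 Background: episodic MDPs

There are $S$ states, $A\ge2$ actions, and $H$ steps in each episode, starting from a known state $s_1$. Taking action $a$ from state $s$ at step $h$ yields a reward in $[0,1]$ and a next state. Their joint law is unknown, and depends only on $(h,s,a)$. The state after step $H$ is a fixed dummy state.

Throughout, $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(SAHK)$.

### 3.2 Costly sensing

After any step $h<H$, the agent may pay a known cost $c\in[0,1]$ to *sense*. It is then told the current state and the sum of the rewards since it last sensed. At the end of the episode, it is told the remaining sum for free. It observes nothing else. Its *net return* is its total reward minus its sensing costs.

**Induced MDP.** No information arrives between sensing steps, and a sensed state makes the past irrelevant. Hence the task is an ordinary MDP whose states are *nodes* $x=(h,s)$, starting at $x_1=(1,s_1)$. Its actions are *plans*: action sequences that are executed open-loop, and followed by sensing unless the episode has ended. A node–plan pair $z$ yields a net reward $G$ and a next node $x'$, possibly terminal. There are at most $2HSA^H$ such pairs.

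Let $\Pi$ be the finite set of maps from nodes to plans. It contains an optimal policy. We write $V^\pi$ and $V^\star$ for value functions on nodes, taken to be zero at termination. The *gap* of $\pi$ is $V^\star(x_1)-V^\pi(x_1)$.

**Regret.** The regret over $K$ episodes is $KV^\star(x_1)$ minus the learner's expected total net return.

**Audits.** To *audit* $\pi$ is to follow it for one episode while sensing after every step, withholding the extra observations from $\pi$. An audit reveals all the states and rewards of the episode.

Except in the statements of theorems, Sections 4 and 5 divide rewards and costs by $H$. Net returns then lie in $[-1,1]$, and an audit costs at most $c$ extra.

## 4 Prediction with a Pilot Model

For building models, we replace each reward $r\in[0,1]$, before scaling, by an independent Bernoulli($r$) bit. Policies in $\Pi$ do not read rewards. Hence this rounding preserves the mean of any sum of rewards plus a function of the states, and can only increase its variance.

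Let $P(\cdot\mid h,s,a)$ be the law of the *outcome* $o=(\text{bit},\text{next state})$. The kernel $P$ has $d=2HS^2A$ entries. Put $\iota=\ln(2dK^2)$.

### 4.1 Construction

Suppose audits have visited $(h,s,a)$ a total of $n$ times, with outcome $o$ occurring $n(o)$ times. For this triple, define
$$\tilde P(o)=\frac{n(o)+2\iota}{n+4S\iota},\qquad \zeta=\min\Big\{1,\frac{128S\iota}{n}\Big\},$$
with $\zeta=1$ if $n=0$. The *pilot* $\hat P$ aborts the episode with probability $\zeta$, after which there are no rewards or costs. Otherwise it draws an outcome from $\tilde P$.

We call the pilot *valid* if $\sum_o (P(o)-\tilde P(o))^2/\tilde P(o)\le\zeta$ for every triple with $\zeta<1$. The following is proved in Appendix A.

**Proposition 1.** *With probability at least $1-1/K$, the pilot is valid throughout the $K$ episodes.*

### 4.2 Error of linearisation

Let $\theta\in\mathbb R^d$ be the unknown vector with entries $(1-\zeta)(P(o)-\tilde P(o))$. We show that every prediction error is nearly linear in $\theta$. The remainder is controlled by a quantity the learner knows, and does not otherwise grow with the length of the trajectory.

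**Lemma 2.** *Let the pilot be valid. From any node, follow any rule that chooses actions, and a time to stop, based on past states. Let $\mathbb E$ and $\hat{\mathbb E}$ denote expectation under $P$ and $\hat P$, and let $\eta$ be the probability of aborting under $\hat P$. Let $F$ be a function of the (possibly aborted) trajectory, with $|F|\le B$. Let $\phi\in\mathbb R^d$ be the gradient of $\hat{\mathbb E}F$ with respect to the non-abort entries of $\hat P$. Then*
$$|\mathbb EF-\hat{\mathbb E}F-\phi\cdot\theta|\le30B\eta,\qquad |\phi\cdot\theta|\le\sqrt{\eta\,\hat{\mathbb E}F^2}.\tag{1}$$
*If $F\ge0$, then*
$$|\mathbb EF-\hat{\mathbb E}F|\le\tfrac12\hat{\mathbb E}F+31B\eta.\tag{2}$$
*Finally, if $\zeta_j$ is the value of $\zeta$ at the $j$-th transition, then*
$$\eta\le e^2\,\mathbb E\textstyle\sum_j\zeta_j.\tag{3}$$

*Proof.* For $t\in[0,1]$, let $P_t=\hat P+t\theta$, with expectation $\mathbb E_t$. All these kernels have the same per-step abort probabilities. Thus the probability of aborting under $P_t$ is $k(t)=\mathbb E_t\sum_j\zeta_j$, and $k(0)=\eta$.

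Fix $t<1$. Observe that $P_t\ge(1-t)\hat P$, and that $\theta$ vanishes wherever $\hat P$ does. If the $j$-th transition has outcome $o_j$, put $u_j=\theta(o_j)/P_t(o_j)$, with $u_j=0$ on aborting. Given the past, $u_j$ has mean zero under $P_t$. By validity, its second moment is at most $\zeta_j/(1-t)$. Hence $W=\sum_ju_j$ satisfies
$$\mathbb E_tW^2=\mathbb E_t\textstyle\sum_ju_j^2\le k(t)/(1-t).$$
Let $f(t)=\mathbb E_tF$. Differentiating the probability of each trajectory gives
$$f'(t)=\mathbb E_t[FW],\qquad f''(t)=\mathbb E_t\big[F\,(W^2-\textstyle\sum_ju_j^2)\big].$$

Apply the first identity to the indicator of aborting. By Cauchy–Schwarz, $|k'(t)|\le k(t)/\sqrt{1-t}$. Integrating,
$$e^{-2}\eta\le k(t)\le e^2\eta\quad\text{for }t\in[0,1].$$
It follows that $|f''(t)|\le2e^2B\eta/(1-t)$, and so
$$|f(1)-f(0)-f'(0)|\le\int_0^1(1-t)\,|f''(t)|\,dt\le2e^2B\eta.$$

The kernel $P_1$ is $P$ with aborts added, so the two can be coupled to agree until an abort occurs. Therefore $|\mathbb EF-f(1)|\le2Bk(1)\le2e^2B\eta$, and $k(1)\le\mathbb E\sum_j\zeta_j$. The latter gives (3).

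Since $f'(0)=\phi\cdot\theta=\hat{\mathbb E}[FW]$ and $4e^2<30$, we obtain (1). For (2), use $\sqrt{\eta B\,\hat{\mathbb E}F}\le(\hat{\mathbb E}F+B\eta)/2$. ∎

### 4.3 Number of audits

Write $\eta(\pi)$ for the probability that $\pi$ aborts under the pilot, starting from $x_1$. Given $\Pi'\subseteq\Pi$ and a threshold $\tau$, we use the following procedure.

> **Refine**$(\Pi',\tau)$: while some $\pi\in\Pi'$ has $\eta(\pi)>\tau$, audit $\pi$ and update the pilot.

Data are retained across calls.

**Lemma 3.** *Sum the threshold $\tau$ over all audits that Refine begins with a valid pilot. The expectation of this sum is $O(d\iota^2)$.*

*Proof.* By (3), each such audit has $\tau\le e^2\,\mathbb E\sum_j\zeta_j$, conditioned on the past. A triple is visited at most once per episode. Hence the values of $\zeta$ encountered in all the audits sum to at most $HSA\,(1+\sum_{n=1}^K128S\iota/n)=O(d\iota^2)$. ∎

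## 5 Control with Costly Sensing

We first reduce control to the evaluation of a set of policies. We then give two evaluators: a simple one that uses only net returns, and a sharper one that also uses the observations that policies make anyway.

### 5.1 From evaluation to regret

Let $D,N_1\ge1$ and $N_2\ge0$. A *$(D,N_1,N_2)$-evaluator* receives an accuracy $\epsilon\in(0,1]$, a set $\Pi'$ of policies with gaps at most $8\epsilon$, and a valid pilot with $\eta(\pi)\le\epsilon/D$ on $\Pi'$. It plays policies from $\Pi'$, without auditing, for at most $N_1/\epsilon^2+N_2/\epsilon$ episodes in expectation. With probability at least $1-1/K$, it estimates $V^\pi(x_1)$ to within $\epsilon$ for all $\pi\in\Pi'$.

**Lemma 4.** *Such an evaluator yields regret $\tilde O\big(\sqrt{(N_1+cDd)K}+N_2+Dd\big)$.*

*Proof.* Put $\epsilon_\star=\sqrt{(N_1+cDd)/K}$. If $\epsilon_\star>1$, any fixed policy meets the bound. Otherwise start with $\Pi'=\Pi$, and for $\epsilon=1,\frac12,\frac14,\dots$ execute the following phase.

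1. Call Refine$(\Pi',\epsilon/D)$.
2. Run the evaluator.
3. Delete the policies whose estimates are more than $2\epsilon$ below the largest.

After the first phase with $\epsilon\le\epsilon_\star$, keep playing any surviving policy. Stop as soon as $K$ episodes have elapsed.

Call an invalid pilot or an inaccurate evaluation a *failure*. There are $O(\iota)$ phases, so a failure occurs with probability $O(\iota/K)$. Episodes after a failure therefore contribute $O(\iota)$ to the regret.

Until a failure, an optimal policy survives, and the survivors of a phase have gaps at most $4\epsilon$. This is the condition needed by the next phase. The regret before a failure has three sources.

- An audit at threshold $\tau=\epsilon/D$ has regret at most $8\epsilon+c\le\tau D(8+2c/\epsilon_\star)$. By Lemma 3, audits contribute $\tilde O(Dd+cDd/\epsilon_\star)$.
- Evaluation contributes at most $\sum_\epsilon8(N_1/\epsilon+N_2)=\tilde O(N_1/\epsilon_\star+N_2)$.
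- The final policy contributes at most $4K\epsilon_\star$.

Adding these terms proves the lemma. ∎

Both of our evaluators use the Kiefer–Wolfowitz theorem [8], in the following form. For any finite family of positive semidefinite $d\times d$ matrices $M_\pi$, there is a distribution $\lambda$ on at most $d^2$ indices such that $\Sigma=\sum_\pi\lambda_\pi M_\pi$ satisfies
$$\operatorname{range}M_\pi\subseteq\operatorname{range}\Sigma\quad\text{and}\quad\operatorname{tr}(\Sigma^+M_\pi)\le d\quad\text{for every }\pi.\tag{4}$$
Here $\Sigma^+$ is the pseudo-inverse. To obtain $\lambda$, maximise $\log\det\Sigma$ on the sum of the ranges. The optimality condition gives (4), and Carathéodory's theorem bounds the support.

### 5.2 Learning from net returns

**Theorem 5.** *There is a learner with regret $\tilde O(H^2S^2A\sqrt K)$. It performs $\tilde O(S\sqrt{HAK})$ audits in expectation, and from every other episode it records only the net return.*

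*Proof.* Let $D=120\sqrt d$ and $\tau=\epsilon/D$. Write $\hat V^\pi$ for values under the pilot. Lemma 2, applied to the net return, gives known vectors $\phi_\pi$ such that
$$V^\pi(x_1)-\hat V^\pi(x_1)=\phi_\pi\cdot\theta+R_\pi,\qquad|R_\pi|\le30\tau.$$
Take $\lambda$ and $\Sigma$ from (4), with $M_\pi=\phi_\pi\phi_\pi^\top$ for $\pi\in\Pi'$. Let $n=8d^2\iota/\epsilon^2$. Play each $\pi$ in the support $\lceil n\lambda_\pi\rceil$ times, and let $y_\pi$ be its average net return minus $\hat V^\pi(x_1)$. Set
$$\hat\theta=\Sigma^+\textstyle\sum_\pi\lambda_\pi\phi_\pi y_\pi,$$
and estimate $V^\pi(x_1)$ by $\hat V^\pi(x_1)+\phi_\pi\cdot\hat\theta$.

By (4) and Cauchy–Schwarz, each estimate has bias at most $30\tau(1+\sqrt d)\le\epsilon/2$. Next, each coordinate of $(\Sigma^+)^{1/2}\sum_\pi\lambda_\pi\phi_\pi(y_\pi-\mathbb Ey_\pi)$ is sub-Gaussian with variance proxy at most $1/n$. With probability at least $1-1/K$, all the coordinates are at most $\sqrt{2\iota/n}$ in magnitude. The random error of every estimate is then at most $d\sqrt{2\iota/n}=\epsilon/2$.

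We thus have a $(120\sqrt d,\,9d^2\iota,\,0)$-evaluator. Lemma 4 gives regret $\tilde O(d\sqrt K+d^{3/2})$. The second term can be dropped, since regret is at most $2K$. Multiplying by $H$ restores the original units. By Lemma 3 and Proposition 1, the expected number of audits is $\tilde O(Dd/\epsilon_\star)=\tilde O(\sqrt{dK})$. ∎

This proof only requires that the policies be finitely many and that they choose actions based on past states. It therefore also applies to finite POMDPs, by including the observation in the state and competing with observation-based policies. Thus, for $\sqrt K$ regret with a polynomial coefficient, hidden states need to be disclosed after only about $\sqrt K$ episodes, rather than after every episode as assumed by Lee *et al.* [12].

### 5.3 Learning from individual plans

To sharpen the bound, we regress on the results of individual plans. Fix $\epsilon\le1/H$, a set $\Pi'$, and a pilot as in the definition of an evaluator, with
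$$D=C_1(H+\sqrt d),\qquad\tau=\epsilon/D.$$
Here $C_1\ge120$ is an absolute constant. Constants hidden in the error bounds below do not depend on it.

Let $\mu_\pi(x)$ be the probability that $\pi$ visits node $x$ under the pilot. For a node–plan pair $z$, put $\mu_\pi(z)=\mu_\pi(x)$ if $z=(x,\pi(x))$, and $\mu_\pi(z)=0$ otherwise. Let $\mathbb E_z$, $\hat{\mathbb E}_z$, and $\eta(z)$ refer to a single execution of $z$, with an abort leading to termination. For $\pi\in\Pi'$,
$$\textstyle\sum_z\mu_\pi(z)\le H,\qquad\sum_z\mu_\pi(z)\eta(z)=\eta(\pi)\le\tau.\tag{5}$$

Define $\|f\|_\pi^2=\sum_x\mu_\pi(x)f(x)^2$. The learner computes a function $v$ from nodes to $[-1,1]$, zero at termination, that minimises $\max_{\pi\in\Pi'}\|\hat V^\pi-v\|_\pi$. For each pair $z$, put
$$Y=G+v(x'),\qquad \xi(z)=\mathbb E_zY-\hat{\mathbb E}_zY,\qquad\omega(z)=\widehat{\operatorname{Var}}_z(Y)+\frac{\eta(z)}{\tau}+\frac1H.$$
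We shall estimate the errors $\xi(z)$ by regression with the known weights $1/\omega(z)$. The middle term of $\omega$ discounts plans for which linearisation is unreliable. The next lemma shows that the single function $v$ serves all of $\Pi'$.

**Lemma 6.** *For every $\pi\in\Pi'$,*
$$\Big|V^\pi(x_1)-\hat V^\pi(x_1)-\sum_z\mu_\pi(z)\xi(z)\Big|=O(\sqrt{H\epsilon\tau}),\qquad\sum_z\mu_\pi(z)\omega(z)=O(1).$$
*Moreover, the true variance of $Y$ under any pair $z$ is $O(\omega(z))$.*

*Proof.* Let $\eta_\pi(x)$ be the probability that $\pi$ aborts when started at $x$. By (1), $|V^\pi(x)-\hat V^\pi(x)|\le31\sqrt{\eta_\pi(x)}$. An aborted trajectory visits at most $H$ nodes, so $\sum_x\mu_\pi(x)\eta_\pi(x)\le H\tau$. Hence $\|V^\pi-\hat V^\pi\|_\pi^2=O(H\tau)$.

Let $x_i$ be the $i$-th node visited by $\pi$. Switching to an optimal policy at $x_i$ gains $\mathbb E(V^\star-V^\pi)(x_i)$, which is therefore at most $8\epsilon$. Thus $F=\sum_i(V^\star-V^\pi)(x_i)^2$ lies in $[0,4H]$ and has $\mathbb EF\le16H\epsilon$. By (2), $\|V^\star-V^\pi\|_\pi^2=\hat{\mathbb E}F=O(H\epsilon)$.

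Since $V^\star$ is a candidate for $v$, the triangle inequality gives
$$\|\hat V^\pi-v\|_\pi^2=O(H\epsilon),\qquad\|V^\pi-v\|_\pi^2=O(H\epsilon).\tag{6}$$

Subtracting the Bellman equations of $V^\pi$ and $\hat V^\pi$ and unrolling,
$$V^\pi(x_1)-\hat V^\pi(x_1)=\textstyle\sum_z\mu_\pi(z)\,(\mathbb E_z-\hat{\mathbb E}_z)[G+V^\pi(x')].$$
Apply (1) to $(V^\pi-v)(x')$, followed by Cauchy–Schwarz and (5). Replacing $V^\pi$ by $v$ on the right changes the sum by at most $\sqrt\tau\,\|V^\pi-v\|_\pi+60\tau$. The first claim follows from (6).

By the law of total variance, $\sum_z\mu_\pi(z)\widehat{\operatorname{Var}}_z(G+\hat V^\pi(x'))\le1$. Hence
$$\textstyle\sum_z\mu_\pi(z)\widehat{\operatorname{Var}}_z(Y)\le2+2\|\hat V^\pi-v\|_\pi^2=O(1),$$
using $\epsilon\le1/H$. Together with (5), this proves the second claim. For the last claim, apply (2) to $(Y-\hat{\mathbb E}_zY)^2$, and recall that rounding can only increase variance. ∎

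Let $\kappa=\ln(4HSA^HK)=\tilde O(H)$. The number of plans enters our bound only through this logarithm.

**Lemma 7.** *For a suitable $C_1$, there is an evaluator for accuracies $\epsilon\le1/H$ with $N_1=O(d\kappa)$ and $N_2=O(d^2H\kappa D)$.*

*Proof.* By (1), there are known vectors $\phi(z)$ such that
$$\xi(z)=\phi(z)\cdot\theta+R(z),\qquad|R(z)|\le60\eta(z),\qquad|\xi(z)|\le62\sqrt{\eta(z)}.$$

*Rare nodes.* Put $\nu_\pi(z)=\mu_\pi(z)$ if $\mu_\pi(z)\ge124\tau$, and $\nu_\pi(z)=0$ otherwise. By (2), applied to the indicator of a visit, $\pi$ truly visits $z$ with probability at least $\nu_\pi(z)/4$. There are $HS$ nodes, so Cauchy–Schwarz and (5) give
$$\textstyle\sum_z(\mu_\pi(z)-\nu_\pi(z))\,|\xi(z)|\le62\sqrt{124HS\tau}\,\sqrt\tau=O(\sqrt d\,\tau).\tag{7}$$

*Design.* Take $\lambda$ and $\Sigma$ from (4), with $M_\pi=\sum_z\nu_\pi(z)\phi(z)\phi(z)^\top/\omega(z)$ for $\pi\in\Pi'$. Write $\ell(z)^2=\phi(z)^\top\Sigma^+\phi(z)$. By Cauchy–Schwarz and Lemma 6,
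$$\textstyle\sum_z\nu_\pi(z)\ell(z)\le\sqrt{\operatorname{tr}(\Sigma^+M_\pi)\sum_z\nu_\pi(z)\omega(z)}=O(\sqrt d).\tag{8}$$

*Sampling.* Call $q=(\pi,z)$ a *cell* if $w_q=\lambda_\pi\nu_\pi(z)$ is positive. We write $\phi_q,\omega_q,\xi_q,R_q,\eta_q$ for the quantities belonging to its pair $z$. For an absolute constant $C_2$, let
$$n=C_2d\kappa/\epsilon^2,\qquad m_q=\lceil nw_q+H\kappa\rceil.$$
Play each $\pi$ in the support of $\lambda$ until each of its cells $q$ has been visited $m_q$ times. Let $y_q$ be the average of the first $m_q$ observed values of $Y$, minus $\hat{\mathbb E}_zY$. Set
$$\hat\theta=\Sigma^+\textstyle\sum_qw_q\phi_qy_q/\omega_q,$$
and estimate $V^\pi(x_1)$ by $\hat V^\pi(x_1)+\sum_z\nu_\pi(z)\,\phi(z)\cdot\hat\theta$.

We may generate this process by drawing in advance, for each policy and node, an independent i.i.d. list of results $(G,x')$, and consuming one entry per visit. The estimator reads a fixed number of entries from each list. Thus all the samples it uses are independent.

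*Accuracy.* Fix a pair $z$ with $\nu_\pi(z)>0$ for some $\pi\in\Pi'$, so that $\phi(z)\in\operatorname{range}\Sigma$. With $g_q=w_q\,\phi(z)^\top\Sigma^+\phi_q/\omega_q$, we have
$$\phi(z)\cdot(\hat\theta-\theta)=\sum_qg_qR_q+\sum_qg_q(y_q-\xi_q),\qquad\sum_q\frac{g_q^2\omega_q}{w_q}=\ell(z)^2.$$
Since $\omega_q\ge\eta_q/\tau$, Cauchy–Schwarz and (5) bound the magnitude of the first sum by
$$\ell(z)\Big(\sum_q\frac{w_qR_q^2}{\omega_q}\Big)^{1/2}\le60\,\ell(z)\Big(\tau\sum_qw_q\eta_q\Big)^{1/2}\le60\,\ell(z)\,\tau.$$

The second sum consists of independent centred terms, one per sample. By Lemma 6, their total variance is $O(\sum_qg_q^2\omega_q/m_q)=O(\ell(z)^2/n)$. Also $|g_q|\le\ell(z)\sqrt{Hw_q}$ and $m_q\ge2\sqrt{nw_qH\kappa}$. Each term therefore has magnitude at most $4|g_q|/m_q\le2\ell(z)/\sqrt{n\kappa}$. By Bernstein's inequality, the sum is $O(\ell(z)\sqrt{\kappa/n})$ except with probability $2e^{-\kappa}$. A union bound over all pairs gives failure probability at most $1/K$.

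Now sum over $z$ using (8), and add the errors from Lemma 6, from (7), and from $\sum_z\nu_\pi(z)|R(z)|\le60\tau$. Every estimate has error
$$O\big(\sqrt{H\epsilon\tau}+\sqrt d\,\tau+\sqrt{d\kappa/n}\big)=O\big(\epsilon/\sqrt{C_1}+\epsilon/\sqrt{C_2}\big).$$
This is at most $\epsilon$ for sufficiently large $C_1$ and $C_2$.

*Duration.* Consider a block of $\lceil32\max_qm_q/\nu_\pi(z)\rceil$ episodes of $\pi$, where $q=(\pi,z)$ ranges over its cells. Each cell expects at least $8m_q$ visits in the block. By the Chernoff bound, it falls short of $m_q$ with probability at most $e^{-m_q}\le1/(2HS)$. Hence at most two blocks are needed in expectation. A block has length $O(n\lambda_\pi+H\kappa/\tau)$. Summing over at most $d^2$ policies gives $O(n+d^2H\kappa D/\epsilon)$ episodes. ∎

Combining the two evaluators yields our main result.

**Theorem 8.** *For all $S,A,H,K$ and $c\in[0,1]$, there is a learner whose regret on every MDP is*
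$$\tilde O\Big(H^2S\sqrt{AK}\,\big(1+(c^2S^2A/H)^{1/4}\big)+H^6S^5A^{5/2}\Big).$$

*Proof.* Use Lemma 7 when $\epsilon\le1/H$. Otherwise use the evaluator of Theorem 5, which then needs at most $9Hd^2\iota/\epsilon$ episodes. Together they form an evaluator with
$$D=O(H+\sqrt d),\qquad N_1=\tilde O(Hd),\qquad N_2=\tilde O\big(H^2d^2(H+\sqrt d)\big).$$
Lemma 4 gives regret $\tilde O\big(\sqrt{(Hd+cd^{3/2})K}+H^2d^2(H+\sqrt d)\big)$. Multiply by $H$ and substitute $d=2HS^2A$. ∎

## 6 Statistical Price of Sensing

Theorem 8 is linear in $S$, whereas $\sqrt S$ suffices with free sensing. We show that the difference is real. An agent that does not sense may have to guess its next state, and individual transition probabilities then behave as separate arms of a bandit.

**Theorem 9.** *Let $S\ge3$, $A\ge2$, $H\ge4\log_2S+4$, $c\in(0,1]$, and $K\ge H^8S^8A^4/c^6$. Every learner has regret $\Omega(H^2S\sqrt{AK}/\log S)$ on some MDP.*

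*Proof.* Let $m=2^k$ be the largest power of two below $S$. Put
$$L=2k+2,\quad J=\lfloor H/(2L)\rfloor,\quad n=H-JL,\quad M=m^2A,$$
$$\rho=c/2,\qquad\Delta=\frac n{40}\sqrt{M/K},\qquad\delta=2\Delta/\rho.$$
Since $\delta\le HS\sqrt{A/K}/(10c)$, the condition on $K$ ensures
$$\delta\le\tfrac14,\qquad J\Delta\le\rho,\qquad2mJ\delta^3K\le\tfrac1{20}.\tag{9}$$

*Construction.* An episode consists of $J$ stages of $L$ steps, followed by $n$ steps of noise. Where a bit is needed, the first action is read as $0$ and the others as $1$. A stage proceeds as follows.

1. Over $k$ steps, the agent descends a deterministic binary tree to one of $m$ *sources*.
2. It takes an action, and moves to each of $m$ *targets* with probability $1/(2m)$, and otherwise to a *null* state.
3. Over $k$ steps, it spells the index of a target. It stays at its current target if the bit matches, and otherwise moves to null. Null remains null.
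4. A target pays $\rho$. Null pays $\rho$ or $0$ with equal probability. The next stage starts at its root.

No other step of a stage gives reward, and each step needs at most $m+1\le S$ states.

A stage may be *marked* with one of the $M$ triples $(i,a,j)$ of source, action, and target. The mark moves probability $\delta$ from null to target $j$ when action $a$ is taken at source $i$. An open-loop passage through a stage selects one triple. It is paid with probability $\frac12+\frac1{4m}$, increased by $\delta/2$ if the triple is the mark. Selecting the mark thus gains $\Delta$.

The last $n$ steps pay a total $Z$ with density $f(y)=30y^2(n-y)^2/n^5$ on $[0,n]$, regardless of actions. Two states suffice for this, starting from "on". At noise step $t=0,\dots,n-1$, the "on" state draws $Z$ conditioned on $Z\ge t$, pays $\min\{1,Z-t\}$, and stays on exactly when $Z\ge t+1$. The "off" state is absorbing and pays nothing.

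*Regret.* Include the learner's random seed in its history. No information arrives before it senses. Hence whether it senses during an episode is determined at the start of that episode, and likewise for a stage. Let $N$ count the episodes with sensing. Let $T_g(u)$ count the other episodes in which triple $u$ is selected in stage $g$.

Compare the learner with the policy that never senses and selects every mark. A stage without sensing earns no more in expectation than under this policy. A stage with sensing earns at most $\rho$ and costs at least $2\rho$. Sensing during the noise only loses $c$. Thus an episode with sensing has regret at least $\rho\ge J\Delta$. In every MDP of our family, regret is therefore at least $\rho\,\mathbb EN$. If all the stages are marked, by $u_1,\dots,u_J$, it is also at least
$$\Delta\textstyle\sum_g\big(K-\mathbb E\,T_g(u_g)\big).\tag{10}$$
We may assume that regret is at most $J\Delta K$ throughout the family, since otherwise we are done. Then $\mathbb EN\le J\delta K/2$ throughout.

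*Information.* Fix a stage $g$ and the marks of the other stages. Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of the history when $g$ is unmarked and when it is marked by $u$. We bound KL divergences by $\chi^2$ divergences.

An episode with sensing contributes at most $(2m+4)\delta^2\le4m\delta^2$, even if its whole trajectory is revealed.

An episode without sensing contributes only if it selects $u$ in stage $g$. Put $f_\rho(y)=f(y-\rho)$. The sum of $Z$ and this stage's reward has density $(1-p)f+pf_\rho$, where $p\in[\frac12,\frac34]$ differs by $\delta/2$ between the two MDPs. The other stages add independent noise. The contribution is thus at most
$$\delta^2\!\int\frac{(f_\rho-f)^2}{f_\rho+f}\le2\delta^2\!\int(\sqrt{f_\rho}-\sqrt f)^2\le2\delta^2\rho^2\!\int\big((\sqrt f)'\big)^2=\frac{80\Delta^2}{n^2}.$$

By the chain rule, $\sum_uT_g(u)\le K$, and (9),
$$\frac1M\sum_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\frac{80\Delta^2K}{n^2M}+2mJ\delta^3K\le\frac1{10}.$$
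Pinsker's and Jensen's inequalities now give $\frac1M\sum_u\mathbb E_uT_g(u)\le K/M+K/\sqrt{20}\le K/2$.

Averaging (10) over all markings, some MDP has regret at least $J\Delta K/2=Jnm\sqrt{AK}/80$. The result follows from $J\ge H/(4L)$, $n\ge H/2$, and $m\ge S/2$. ∎

For these values of $K$, the additive term in Theorem 8 is at most $H^2S\sqrt{AK}$. We obtain the following.

**Corollary 10.** *Under the conditions of Theorem 9, if $c^2S^2A\le H$, the minimax regret is $\tilde\Theta(H^2S\sqrt{AK})$.*

The corollary covers all sufficiently small positive costs, and covers every $c\in(0,1]$ once $H\ge S^2A$.

## 7 Conclusion

We have shown that RL with costly sensing admits $\sqrt K$ regret with a polynomial coefficient, in spite of the exponential number of open-loop action sequences. Extra sensing is needed only to make the problem linear, after which the agent can learn from its ordinary experience. Sensing costs still carry a statistical price: up to logarithms, any cost $c\in(0,1]$ eventually raises the minimax regret by a factor of at least $\sqrt{HS}$.

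Some questions remain. When $c^2S^2A>H$, our bounds differ by a factor of $(c^2S^2A/H)^{1/4}$. We have not optimised the additive term in Theorem 8 or the threshold on $K$. Finally, our learners search over sets of policies, and we make no claim of computational efficiency.

## A Proof of Proposition 1

The outcomes at successive audited visits to a triple may be taken from an i.i.d. list. Write $p=P(o)$. Apply Bernstein's inequality and the lower-tail Chernoff bound, with a union bound over all $d$ entries and all $n\le K$. With probability at least $1-2dKe^{-\iota}=1-1/K$, we always have
$$-\sqrt{2np\iota}\le n(o)-np\le\sqrt{2np\iota}+\iota.$$

Let $b=2S$ be the number of outcomes. Since $\sqrt{2np\iota}\le np/2+\iota$, it follows that $n(o)+2\iota\ge np/2+\iota$. Also,
$$|\tilde P(o)-p|\le\frac{\sqrt{2np\iota}+3\iota+2b\iota p}{n+2b\iota}.$$
Therefore
$$\frac{(p-\tilde P(o))^2}{\tilde P(o)}\le\frac{3\,(2np\iota+9\iota^2+4b^2\iota^2p^2)}{n\,(np/2+\iota)}\le\frac3n\Big(13\iota+\frac{8b^2\iota^2p}{n}\Big).$$
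If $\zeta<1$, then $n\ge b\iota$ and $\zeta=64b\iota/n$. Summing over $o$ gives at most $63b\iota/n\le\zeta$. ∎
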